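# K-means Clustering with Feature Rehashing: Convergence from Any Balanced Start

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional data, K-means often stops at a poor local minimum. Senuma (2011) observed that feature hashing can improve its output, and suggested that the distortion lets it escape such minima. We prove that this happens when the hash function is redrawn in every iteration. Consider any data set with two comparably large classes that satisfies the spectral separation condition of Kumar and Kannan with a polylogarithmic margin. If the points have private features, which can be appended without changing the clustering problem, then Lloyd's iteration on rehashed features recovers almost all labels in $O(\log^2 N)$ steps from every balanced start. No spectral initialization or generative model is needed. By bisection, the result extends to any fixed number of classes in general position. We also give data on which almost every partition is a fixed point without hashing, and on which our range of target dimensions is optimal up to logarithmic factors.

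## 1 Introduction

K-means (Lloyd, 1982) is the standard method for clustering documents, and feature hashing (Weinberger et al., 2009) is a standard way to fit its centroids into memory. The theory of this combination treats hashing as a source of error. Senuma (2011) bounded the distortion of the objective for one clustering. Later work on hashing and random projection bounded it for all clusterings at once (Cohen et al., 2015; Makarychev et al., 2019).

Such bounds do not say which clustering the algorithm finds. In Senuma's experiment, some small hash sizes gave better clusters than the original features, while very small ones destroyed them. His hypothesis was that distortion can free K-means from a bad local minimum.

In this paper, we turn that hypothesis into a global convergence theorem. Let $N$ be the number of points, $\Delta$ the distance between class means, $Z$ the matrix of residuals from those means, and $\sigma^2$ the noise level of a point. Suppose that the hash size $m$ satisfies

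$$\frac{\sigma^2}{\Delta^2}\ \ll\ m\ \ll\ N\min\Big(1,\frac{\sigma^2}{\|Z\|^2}\Big),$$

where $\ll$ hides powers of $\log N$. We show that 2-means, with a new hash function in each iteration, separates the classes from every balanced start. It errs on a fraction $O(\sigma^2/(m\Delta^2))$ of the points. Suitable $\sigma$ and $m$ exist whenever $\Delta\gg\|Z\|/\sqrt N$. Up to logarithms, this is the separation under which K-means is known to work *after* a singular value decomposition (SVD). To our knowledge, no earlier guarantee at this separation lets Lloyd's iteration start from an uninformative partition of worst-case data.

The mechanism lies in *private features*, such as words that occur in only one document. In the original space they tie each point to its current centroid. After hashing they also collide with other features, and for $m\ll N$ the collisions outweigh the tie.

## 2 Preliminaries

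### 2.1 Notation and tools

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\Phi$ for the standard normal distribution function, and $L=\ln N$. The number of classes $K$ and a constant $B\ge2$ are fixed, and $N\to\infty$. The letters $c,C$ denote positive constants. "With high probability" means with probability tending to 1, uniformly over the inputs that meet our assumptions.

Besides classical scalar inequalities, we use four facts.

- **(F1)** Let $X_j$ be independent centered $p\times q$ matrices of norm at most $b$. If $\sum\mathbb EX_jX_j^\top$ and $\sum\mathbb EX_j^\top X_j$ have norm at most $v^2$, then $\mathbb E\|\sum X_j\|\le C(v+b)\ln(p+q)$ (Tropp, 2015).
- **(F2)** For independent centered vectors $X_j$ with independent copies $X_j'$, and scalars $A_{jl}$, decoupling gives $\mathbb E\|\sum_{j\ne l}A_{jl}X_jX_l^\top\|\le4\,\mathbb E\|\sum_{j,l}A_{jl}X_jX_l'^\top\|$ (see Vershynin, 2018, §6.1).
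- **(F3)** Two sets of standard Gaussian measure at least $p$ are within distance $\sqrt{8\ln(1/p)}$ of each other (Ledoux, 2001).
- **(F4)** A log-concave density on the line with variance $v^2$ is at most $1/v$ (Lovász and Vempala, 2007).

### 2.2 K-means and its local minima

A *Lloyd step* computes the centroid of each cluster and moves every point to the nearest centroid. It never increases the residual sum of squares (RSS).

Kumar and Kannan (2010) analyzed Lloyd's iteration on deterministic data whose means are separated on the scale $\|Z\|/\sqrt N$, and Awasthi and Sheffet (2012) sharpened their condition. Both initialize with an SVD and an approximation algorithm. They need no logarithmic margin and allow $K$ to grow. Our contribution is to remove the initialization.

Results for uninformative starts assume a generative model. Chaudhuri et al. (2009) studied a variant of 2-means on two spherical Gaussians. Lu and Zhou (2016) showed that random initialization works for a symmetric two-component mixture in dimension $d$ when the separation is of order $d^{1/4}$ standard deviations. Wu and Zhou (2021) analyzed randomly initialized EM for two symmetric Gaussians.

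Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) showed that in high-dimensional Gaussian mixtures almost every partition can be a fixed point, because each point attracts its own centroid. The latter paper also shows that Hartigan's algorithm avoids this failure in their model.

Using noise against local minima is an old idea (see Rose, 1998). Cardoso and Wichert (2012) proposed random projections of growing dimension as a heuristic of this kind. Our comparison of two runs near a saddle is inspired by Jin et al. (2017), who treat smooth objectives.

### 2.3 Hashing tricks

**Definition 2.1.** Give each feature $j$ a bucket $h(j)\in\{1,\dots,m\}$ and a sign $\xi(j)$, all uniform and independent. The *hashed feature map* is $\phi_b(x)=\sum_{j:h(j)=b}\xi(j)x_j$. The *Gaussian map* is given by a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries.

Our analysis covers both maps. For either one, $\langle\phi(x),\phi(x')\rangle$ has mean $\langle x,x'\rangle$ and variance at most $2\|x\|^2\|x'\|^2/m$ (see Weinberger et al., 2009, for hashing).

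### 2.4 Separated data

The inputs are $x_i=u_i+p_i$ for $1\le i\le N$. The vectors $u_i$ are arbitrary, and may be sparse or have heavy features. The *private parts* $p_i$ have length $\sigma$. Their supports are disjoint from each other and from those of all the $u_j$. For the Gaussian map, one private feature per point suffices. For the hashed feature map, we require $\|p_i\|_\infty\le\sigma N^{-18}$.

Private parts can be appended to any data set. This adds exactly $(N-K)\sigma^2$ to the RSS of every partition into $K$ clusters. Section 4.4 shows that they never have to be stored.

Let $\omega_1,\dots,\omega_K$ be the classes, $\mu_k$ the mean of the $u_i$ in $\omega_k$, and $Z$ the matrix with rows $u_i-\mu_k$ for $i\in\omega_k$. We assume:

- **(A1)** $|\omega_k|\ge N/B$, and $\Delta\|v\|\le\|\sum_kv_k\mu_k\|\le B\Delta\|v\|$ whenever $\sum_kv_k=0$.
- **(A2)** $\Delta\le\sigma$ and $\|Z\|_F^2\le BN\sigma^2$.
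- **(A3)** $L^{10}\sigma^2/\Delta^2\le m\le L^{-10}N\min(1,\sigma^2/\|Z\|^2)$.

To recover all $K$ classes we also exclude ties. Write $\mu_A$ for the mean of the $u_i$ over a set $A$ of classes.

- **(A4)** For disjoint nonempty sets $A,A'$ of classes and $k\in A$, $\big|\|\mu_k-\mu_A\|^2-\|\mu_k-\mu_{A'}\|^2\big|\ge\Delta^2/B$.

For $K=2$, (A4) follows from (A1). For larger $K$, it holds with some $B$ for almost every configuration of means.

## 3 Method

*Rehashed 2-means* starts from any partition with at least a third of the points on each side. It repeats the following $T=\lceil L^2\rceil$ times:

> Draw a new map $\phi$, and apply one Lloyd step to the current partition of the vectors $\phi(x_i)$.

Only the labels pass from one step to the next.

*Rehashed K-means* uses this routine for bisection (Steinbach et al., 2000). It begins with one cluster. While there are fewer than $K$ clusters, it runs rehashed 2-means on each and accepts the split that reduces RSS the most, measured under one more new map. A run in which a side becomes empty counts as no reduction.

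## 4 Analysis

We first show that the class counts approximately follow Lloyd's iteration on the class means. This noise-free iteration has fixed points that cut through classes, and the main task is to show that the algorithm leaves them.

These fixed points are unstable, but the usual argument from instability fails. Shifting all scores by a small $\delta$ flips about $\delta N$ labels. The label vector then moves by $\sqrt{\delta N}$ rather than $\delta\sqrt N$, and worst-case residuals could feed this back against the signal. We therefore construct coordinates in which the iteration is Lipschitz up to a small error.

Assume (A1)–(A3), and put $r=\Delta\sqrt m/\sigma$, so that $L^5\le r\le\sqrt m$. We analyze rehashed 2-means on a set $V$ of $n$ points that differs in $O(N/r^2)$ points from a union of at least two classes. Points of $V$ from other classes are *strays*, and we count them as members of one of the classes in the union. The index $k$ now ranges over these classes, and $k(i)$ is the class of point $i$.

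Let $\pi_k$ be the share of class $k$ in $V$, and set

$$\theta_k=\Big(\mu_k-\sum_l\pi_l\mu_l\Big)\Big/\Delta,\qquad \kappa=\sqrt{m/n}=O(L^{-5}).$$

A partition is a vector $s\in\{0,1\}^V$. We associate with it

$$a_k=\frac1n\sum_{k(i)=k}s_i,\qquad \bar a=\sum_ka_k,\qquad \alpha=\bar a(1-\bar a),\qquad \beta=\frac{1-2\bar a}{2\alpha}.$$

It is *balanced* if $c_0\le\bar a\le1-c_0$, where the constant $c_0\le1/3$ is chosen in Lemma 4.2.

### 4.1 One step

Scaling by $\sqrt m/\sigma$ and translating do not affect a Lloyd step. We may therefore write the hashed points as

$$\nu_{k(i)}+\zeta_i+\gamma_i .$$

Here $\nu_k=r\phi(\theta_k)$ and $\gamma_i=\sqrt m\,\phi(p_i)/\sigma$, while $\zeta_i$ is $\sqrt m\,\phi(u_i-\mu_{k(i)})/\sigma$ minus its average over $V$. Let $H$ be the matrix with rows $\zeta_i$.

**Lemma 4.1.** *For each fixed $s$, with probability $1-O(L^{-3})$,*

$$\langle\nu_k,\nu_l\rangle=r^2\big(\langle\theta_k,\theta_l\rangle+O(L^{-3})\big),\qquad\|H\|^2\le Cn,\tag{1}$$

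$$\|H^\top s\|/n\le CL^{-3}.\tag{2}$$

*Proof.* The first claim follows from Chebyshev's inequality and $m\ge L^{10}$. It holds for all $K$ original classes.

Let $M$ be the matrix of $\phi$ and let $A=Z^\top Z$. We claim that $\|MAM^\top\|\le CN\sigma^2/m$ with the stated probability. For the Gaussian map this follows from the standard bound $\|ZM^\top\|\le\|Z\|_F/\sqrt m+2\|Z\|$, which fails with probability $e^{-cm}$.

For hashing, the diagonal of $A$ contributes a diagonal matrix. By Bernstein's inequality, its entries are at most $2\|Z\|_F^2/m+CL\|Z\|^2$ with probability $1-1/N$. For the rest, (F1) gives

$$\mathbb E\|MX\|\le CL(\|X\|+\|X\|_F/\sqrt m)$$

for any $X$ with at most $N$ columns. Let $M'$ be an independent copy of $M$. Apply this bound first to $X=AM'^\top$, which has $m$ columns, and then to $X=Z^\top$. By (F2), the off-diagonal entries of $A$ contribute a matrix of expected norm at most

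$$CL\|Z\|\,\mathbb E\|M'Z^\top\|\le CL^2\|Z\|\big(\|Z\|+\|Z\|_F/\sqrt m\big)\le CL^{-3}N\sigma^2/m .$$

Markov's inequality proves the claim.

Let $v=s-\bar a\mathbf 1$, extended by zero outside $V$. The vector $\sqrt m\,\phi(Z^\top v)/(\sigma n)$ has mean squared length at most $m\|Z\|^2/(\sigma^2n)=O(L^{-10})$. Another use of Markov's inequality gives (2), apart from the strays.

Before centering, relabeling the strays adds $O(n/r^2)$ rows of length $O(r)$ to $H$. This changes $\|H\|$ by $O(\sqrt n)$ and $\|H^\top s\|/n$ by $O(1/r)$. ∎

For the Gaussian map, the $\gamma_i$ are independent standard Gaussian vectors, independent of the $\nu_k$ and $H$. We call a step with such $\gamma_i$ a *Gaussian step*, whichever map is applied to the $u_i$. Define

$$W=\frac1n\sum_i(s_i-\bar a)\gamma_i,\qquad Y=\sum_ka_k\nu_k+\frac{H^\top s}n+W,\qquad\hat Y=\frac Y{\|Y\|}.$$

Relative to the overall mean, the two centroids are $Y/\bar a$ and $-Y/(1-\bar a)$, and their midpoint is $\beta Y$.

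Let $\Pi$ project $\mathbb R^V$ onto the orthogonal complement of $\mathbf 1$ and $s$. Decompose the matrix with rows $\gamma_i$ along $\mathbf 1$, along $s-\bar a\mathbf 1$, and in the range of $\Pi$. In a Gaussian step the three parts are independent. Hence the new label of $i$ is 1 exactly when the *score*

$$t_{k(i)}+\langle\zeta_i,\hat Y\rangle+\tau(s_i-\bar a)+\eta_i\tag{3}$$

is positive, where

$$t_k=\frac{\langle\nu_k,Y\rangle-\beta\|Y\|^2}{\|Y\|},\qquad\tau=\frac{\langle W,\hat Y\rangle}\alpha,$$

and $W\sim\mathcal N(0,\alpha I/n)$ and $\eta\sim\mathcal N(0,\Pi)$ are independent. The term containing $\tau$ is the tie of a point to its own centroid. The term $\eta_i$ comes from collisions.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1)$. With probability $1-O(L^{-3})$, a Gaussian step from a balanced partition satisfies (1), (2),*

$$\|W\|\le\kappa,\qquad\|Y\|\ge c\kappa,\qquad\tau=\kappa^2/\|Y\|+O(L/\sqrt n),\tag{4}$$

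*and the following.*

*(i) At most $Cn/t_k^2$ points of class $k$ have a score whose sign differs from that of $t_k$.*

*(ii) For $A\in\{1,\varepsilon^{-2}\}$, if $t_k\ge-A$ then at least $c(A)n$ points of class $k$ get label 1. If $t_k\le A$ then at least $c(A)n$ get label 0.*

*(iii) The new partition is balanced.*

We call such a step *good*.

*Proof.* Condition on the $\nu_k$ and $H$, and put $Y_0=Y-W$. Except with probability $e^{-cL^2}$,

$$\|W\|^2=\alpha\kappa^2+O(L\kappa/\sqrt n),\qquad|\langle W,Y_0\rangle|\le L\|Y_0\|/\sqrt n .$$

Since $m\ge L^{10}$, we get $\|Y\|\ge c(\|Y_0\|+\kappa)$, and (4) follows. In particular $\tau=o(1)$.

By (1) and the likely event $\|\eta\|^2\le2n$, the last three terms of (3) have sum of squares $O(n)$. This gives (i).

For (ii), write $\eta_i$ as an independent standard normal variable minus the average of these variables on the side of $i$. Both averages lie in $[-1,1]$ except with probability $e^{-cn}$. For at least half of class $k$, the two middle terms of (3) are bounded by a constant. Hoeffding's inequality gives (ii), with $c(A)$ independent of $c_0$.

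For (iii), (2) and (4) give

$$\sum_k\frac{a_k}{\bar a}t_k=\frac{\|Y\|}{2\alpha}+o(1),\qquad\sum_k\frac{\pi_k-a_k}{1-\bar a}t_k=-\frac{\|Y\|}{2\alpha}+o(1).$$

So some $t_k\ge-1$ and some $t_l\le1$. Take $c_0=\min(1/3,c(1))$ and use (ii). ∎

**Lemma 4.3.** *From a balanced partition, a step with the hashed feature map can be coupled with a Gaussian step so that their outputs agree with probability $1-O(L^{-3})$.*

*Proof.* The $\gamma_i$ are independent of each other and of the hashes of all non-private features. Each has covariance $I$ and is a sum of independent centered vectors whose cubed lengths total at most $m^{3/2}N^{-18}$.

Smoothing a 1-Lipschitz function with $\mathcal N(0,b^2I)$ changes it by at most $b\sqrt m$ and bounds its third directional derivatives by $C/b^2$. Replace the summands one at a time by Gaussians of the same covariance. This shows that the Wasserstein-1 distance from $\gamma_i$ to $\mathcal N(0,I)$ is at most

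$$2b\sqrt m+Cm^{3/2}N^{-18}/b^2 .$$

For $b=N^{-11/2}$ this is $O(N^{-5})$. We can therefore couple all $\gamma_i$ with Gaussians to within $N^{-3}$, with probability $1-O(1/N)$.

In the Gaussian step, with probability $1-O(L^{-3})$, all points have length $O(\sqrt N)$ and $\|Y\|\ge N^{-1/2}$. The scores of the two steps then differ by $O(N^{-2})$. Each $\eta_i$ has variance at least $1/2$, so some score is this close to zero with probability only $O(1/N)$. ∎

Since $TL^{-3}\to0$, it suffices to study Gaussian steps. With high probability all $T$ of them are good.

### 4.2 The noise-free iteration

Let $y=\sum_ka_k\theta_k$. The noise-free centroids are $c_+=y/\bar a$ and $c_-=-y/(1-\bar a)$, and they explain the variance $\Gamma(a)=\|y\|^2/\alpha$. Direct computation gives

$$\partial_k\Gamma=\|\theta_k-c_-\|^2-\|\theta_k-c_+\|^2,\qquad f_k(a):=\frac\alpha2\,\partial_k\Gamma=\langle\theta_k,y\rangle-\beta\|y\|^2,$$

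$$\Gamma(a')-\Gamma(a)-\langle\nabla\Gamma(a),a'-a\rangle=\bar a'\|c_+'-c_+\|^2+(1-\bar a')\|c_-'-c_-\|^2.\tag{5}$$

Thus $\Gamma$ is convex. By (A1), $a$ is determined by $(y,\bar a)$, and $y=0$ only when $a$ is a multiple of $\pi$. The Hessian form of $\Gamma$ is

$$\frac2{\bar a}\|dy-c_+\,d\bar a\|^2+\frac2{1-\bar a}\|dy-c_-\,d\bar a\|^2,$$

which is positive definite when $y\ne0$. Define

$$\operatorname{gap}(a)=\max_{a'}\langle\nabla\Gamma(a),a'-a\rangle,$$

where $a'$ ranges over the box $\prod_k[0,\pi_k]$.

If our claims failed, they would fail along a sequence of inputs on which $\pi$ and the Gram matrix of the $\theta_k$ converge. So we assume that they converge. Let $\mathcal F$ be the set of balanced points of the limiting box at which the limiting gap is zero.

The set $\mathcal F$ contains the *segment* of balanced multiples of $\pi$. Any other point of $\mathcal F$ is a critical point of $\Gamma$ on the smallest face containing it. As the Hessian is positive definite there, it is the only one on that face. Hence the components of $\mathcal F$ are the segment and finitely many points.

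A vertex of the box in $\mathcal F$ splits the classes into two nonempty groups. We call the other components *traps*.

**Lemma 4.4.** *Fix disjoint neighborhoods of the components of $\mathcal F$. In a run of $T$ good steps, all but $O(1)$ steps begin and end in the same neighborhood.*

*Proof.* In a good step, $\|Y\|\le Cr$ and

$$t_k\|Y\|=r^2\big(f_k(a)+O(L^{-3})\big),\tag{6}$$

where $f$ uses the actual parameters rather than their limits. So either $|f_k|=O(L^{-3})$, or $t_k$ has the sign of $f_k$ and $|t_k|\ge cr|f_k|$. In the second case, the mass of class $k$ sent against the sign of $f_k$ is at most $\min(1,C/t_k^2)\le C/(r|f_k|)$. The next count vector $a^+$ therefore satisfies

$$\langle\nabla\Gamma(a),a^+-a\rangle\ge\operatorname{gap}(a)-O(L^{-3}).$$

Now $\Gamma$ is bounded. So the sum over all steps of $\operatorname{gap}(a)$ and the right side of (5), with $a'=a^+$, is $O(1)$.

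In the limit, both terms vanish only if $a\in\mathcal F$ and $a^+$ has the same centroids as $a$. Then $a^+=a$, or both lie on the segment. By compactness, a step that does not stay in one neighborhood contributes at least a positive constant. ∎

For a trap, let $S=\{k:0<a_k<\pi_k\}$ be the nonempty set of classes that it cuts. Let $J$ be the limiting Jacobian of $f$ there. We claim that $J_{kk}>0$ for $k\in S$, and that

$$\|J_{SS}Dq\|\ge c\|q\|\quad\text{for every }q=(J\delta)_S,\tag{7}$$

whenever $D$ is diagonal with entries between two fixed positive constants.

At an isolated trap, $\partial_k\Gamma=0$ for $k\in S$. So $J_{SS}=(\alpha/2)(\nabla^2\Gamma)_{SS}$ is positive definite, and both claims follow.

Along the whole segment, $S$ contains every class and $J$ is the Gram matrix of the $\theta_k$. Its kernel is $\mathbb R\pi$. Since $q\perp\pi$, the distance from $Dq$ to the kernel is at least $\langle Dq,q\rangle/\|q\|\ge c\|q\|$. Both claims follow again.

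### 4.3 Escaping from traps

We need two lemmas. The first says that a label becomes a Lipschitz function of Gaussian noise once we blur it. Lipschitz transport onto Gaussian mixtures is known (Mikulincer and Shenfeld, 2023), but we also need its dependence on the threshold.

**Lemma 4.5.** *Fix $\rho>0$. For independent standard normal $\eta,e$, let $G_v$ be the distribution function of $\mathbf 1\{v+\eta>0\}+\rho e$. Then $Q(v,w)=G_v^{-1}(\Phi(w))$ is smooth, and*

$$0<\partial_wQ\le C,\qquad0<\partial_vQ\le C(1+|v|)^{-1/2}.$$

*Proof.* We have $G_v(z)=\Phi(v)\Phi(\frac{z-1}\rho)+(1-\Phi(v))\Phi(\frac z\rho)$. At $z=Q(v,w)$, this gives $\frac{z-1}\rho\le w\le\frac z\rho$ and

$$\partial_wQ=\frac{\Phi'(w)}{G_v'(z)},\qquad\partial_vQ=\frac{\Phi'(v)\big[\Phi(\frac z\rho)-\Phi(\frac{z-1}\rho)\big]}{G_v'(z)}.$$

Let $w\ge0$. Then $\Phi'(w)\le(1+w)(1-\Phi(w))$. The hazard rate $G_v'/(1-G_v)$ at $z$ is an average of the hazard rates of the two components, and each of these is at least $c(1+w)$. Hence $\partial_wQ\le C$. The case $w<0$ is symmetric.

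For $z\ge2$, the bracket is at most $\rho\,\Phi'(\frac{z-1}\rho)/(z-1)$, while $G_v'(z)\ge\Phi(v)\Phi'(\frac{z-1}\rho)/\rho$. Thus $\partial_vQ\le C(1+|v|)/|z|$, and likewise for $z\le-2$. Use this bound when $|z|\ge2+|v|^{3/2}$.

Otherwise, compare the largest and smallest values of $\Phi'(\cdot/\rho)$ on $[z-1,z]$. This gives $\partial_vQ\le\Phi'(v)e^{(|z|+1)/\rho^2}$, which suffices. ∎

**Lemma 4.6.** *Let $v\in\mathbb R^V$, and suppose that each side of $s$ has at least $cn$ points with $|v_i|\le C$. Then each sign pattern of $v+\eta$ is at most a constant times as likely under $\eta\sim\mathcal N(0,\Pi)$ as under $\eta\sim\mathcal N(0,I)$.*

*Proof.* The first law is the second conditioned on the sums of $\eta$ over both sides being zero. By Bayes' rule, the likelihood ratio is the density of these two sums at zero given the pattern, divided by their unconditional density at zero. The denominator is at least $c/n$.

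Given the pattern, the $\eta_i$ are independent truncated normal variables. So the two sums are independent and log-concave, and each has variance at least $cn$. By (F4), the numerator is $O(1/n)$. ∎

We now come to the main lemma.

**Lemma 4.7.** *Let $\varepsilon$ be small enough, and let $U$ be a small enough neighborhood of a trap. For large $N$, from any balanced partition with $a\in U$, the probability that the next $\lceil L\rceil+1$ steps are all good and all end in $U$ is at most $1/2$.*

*Proof.* Constants may depend on the trap but not on $\varepsilon$. Take $U$ convex and so small that the Jacobian of $f$ is within $\varepsilon$ of $J$ on $U$. By Lemma 4.2(i) and (ii), we can also ensure that a good step ending in $U$ has

$$|t_k|\le C\quad(k\in S),\qquad\pm t_k\ge\varepsilon^{-2}\quad(k\notin S).\tag{8}$$

The sign is $+$ if $a_k=\pi_k$ at the trap, and $-$ if $a_k=0$.

*Step 1: making the labels independent.* Condition on the $\nu_k$ and $H$ of all steps, and on $W$ of the first step. We may assume that (1) holds throughout and that the first step satisfies (2), (4) and (8).

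Let $E_a$ be the event that the first step produces the count vector $a$, all iterates are balanced and lie in $U$, and all steps satisfy (2), (4) and (8). Call $a$ *heavy* if $P(E_a)\ge n^{-K-1}$. The other values contribute $O(1/n)$ in total. So it suffices to show that the first step produces a heavy value with probability at most $1/4$.

The *free chain* follows (3) with $\eta\sim\mathcal N(0,I)$. On $E_a$, a class in $S$ has at least $cn$ points on each side. By (1) and (8), most of these have a bounded score before $\eta_i$ is added. Lemma 4.6 thus applies at every step. For heavy $a$, the free chain gives $E_a$ probability at least $e^{-CL}$.

*Step 2: changing coordinates.* Let $c_1=c_0(1-c_0)/2$, and choose a constant $\rho\in(0,1)$ with $2\rho^2\|H\|^2\le c_1n$ in all steps. Put $R=(c_1nI-2\rho^2H^\top H)^{1/2}$.

For each partition $s$ that the free chain produces, draw $e\sim\mathcal N(0,I_n)$ and define the *blurred labels* $\tilde s=s+\rho e$. Generate the next step from new standard Gaussian vectors $b_1,b_2,\eta^\circ\in\mathbb R^n$ and $b_3,b_4\in\mathbb R^m$ by

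$$W=\frac{\rho H^\top(e+b_1)+Rb_3}n+\sqrt{\frac{\alpha-c_1}n}\,b_4,$$

$$\eta=\tau\rho(e-b_1)+\chi b_2+\frac{\eta^\circ}{\sqrt2},\qquad\chi=\sqrt{\tfrac12-2\tau^2\rho^2}.$$

Since $e+b_1$ and $e-b_1$ are independent, $W$ and $\eta$ have the correct joint law. Substituting into $Y$ and (3) gives

$$Y=\sum_ka_k\nu_k+X,\qquad X=\frac{H^\top(\tilde s+\rho b_1)+Rb_3}n+\sqrt{\frac{\alpha-c_1}n}\,b_4 ,\tag{9}$$

and the new labels are $\mathbf 1\{v_i+\eta_i^\circ>0\}$, where

$$v_i=\sqrt2\,\big[t_{k(i)}+\langle\zeta_i,\hat Y\rangle+\tau(\tilde s_i-\rho b_{1i}-\bar a)+\chi b_{2i}\big].\tag{10}$$

In the first step, we instead take $\eta^\circ=\eta$ and let $v$ be the rest of the score, which is fixed by our conditioning.

Write the new blurred labels as $\tilde s_i^+=Q(v_i,w_i)$. Given everything drawn before $\eta^\circ$, the vector $w$ so defined is standard Gaussian. Therefore the concatenation $\Omega$ of all vectors $w,b_1,\dots,b_4$ over all steps is standard Gaussian. If the run loses balance or violates (4), we stop it and fill the rest of $\Omega$ with independent Gaussians.

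Call a run *tame* if, in every step, each of $e,w,b_1,\dots,b_4$ has squared length at most twice its dimension, and the sum of $e$ over each class has absolute value at most $L\sqrt n$. A run fails to be tame with probability at most $e^{-cL^2}$.

So for heavy $a$, the values of $\Omega$ on tame runs in $E_a$ form a set whose closure has measure at least $e^{-CL}$. By (F3), for any two heavy values there are tame runs in the two corresponding events with $\|\Omega-\Omega'\|\le L$.

*Step 3: comparing the two runs.* Primes refer to the second run. At any time after the first step, put

$$\delta=a-a',\qquad\lambda=\frac{\|\tilde s-\tilde s'\|+L}{\sqrt n},\qquad\Lambda=\frac{r^2}{\|Y\|}\ge cr,\qquad\mathcal E=\varepsilon\|\delta\|+\frac\lambda r .$$

By (9), $\|X-X'\|\le C(\lambda+\|\delta\|)$, and so $\|Y-Y'\|\le C(r\|\delta\|+\lambda)$. By (2) and (4), $X$ and $X'$ have length $o(1)$.

Let $F_k=t_k\|Y\|=\langle\nu_k,Y\rangle-\beta\|Y\|^2$. Its terms involving $X$ differ between the runs by $O(r\lambda+r\|\delta\|)$. What remains is $r^2f_k(a)$, computed with a Gram matrix within $o(1)$ of the limit. For large $N$, therefore,

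$$F_k-F_k'=r^2\big[(J\delta)_k+O(\mathcal E)\big].$$

Now use the identity

$$t_k-t_k'=\frac{F_k-F_k'+t_k'(\|Y'\|-\|Y\|)}{\|Y\|}.$$

We have $|t_k'|\le C$ on $S$ and $|t_k'|\le Cr$ elsewhere. Hence

$$t_k-t_k'=\begin{cases}\Lambda\big[(J\delta)_k+O(\mathcal E)\big],&k\in S,\\ \Lambda\,O(\|\delta\|+\lambda/r),&k\notin S.\end{cases}$$

By (4), both $\|\hat Y-\hat Y'\|$ and $|\tau-\tau'|$ are at most $C\|Y-Y'\|/\|Y\|+C\lambda=O(\Lambda\mathcal E)$. With (1), (10) and tameness, this shows that the quantities

$$v_i-v_i'-\sqrt2\,\big(t_{k(i)}-t'_{k(i)}\big)$$

have root mean square $O(\Lambda\mathcal E)$.

Let $D_i\in[0,C]$ be the average of $\partial_vQ(\cdot,w_i)$ between $v_i$ and $v_i'$. By Lemma 4.5, the new blurred labels of point $i$ differ by

$$D_i(v_i-v_i')+O(|w_i-w_i'|).$$

Put $d_k=(\sqrt2/n)\sum_{k(i)=k}D_i$. In both runs, $v_i-\sqrt2\,t_{k(i)}$ has bounded root mean square. So (8) has two consequences.

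- For $k\in S$, at least half of the class has $|v_i|,|v_i'|,|w_i|\le C$. Since $\partial_vQ$ is positive and continuous, $c\le d_k\le C$.
- For $k\notin S$, all but $O(\varepsilon^4n)$ points of the class have $v_i$ and $v_i'$ of the same sign and of size at least $\varepsilon^{-2}$. By Lemma 4.5, $d_k=O(\varepsilon)$.

By tameness, $a_k$ equals $n^{-1}\sum_{k(i)=k}\tilde s_i$ up to $L/\sqrt n=O(\Lambda\mathcal E)$. Let $q=(J\delta)_S$ and $D=\operatorname{diag}(d_k)_{k\in S}$, and extend $Dq$ by zero outside $S$. We have shown that

$$\delta^+=\Lambda\big[Dq+O(\mathcal E)\big],\qquad\lambda^+\le C\Lambda\big(\|\delta\|+\lambda/r\big).\tag{11}$$

Suppose that $\mathcal E\le\sqrt\varepsilon\,\|q\|$. For small $\varepsilon$, (7) and (11) give $\|q^+\|\ge c\Lambda\|q\|$. For large $N$ they also give

$$\mathcal E^+\le C\Lambda\|q\|\Big(\varepsilon+\frac1{r\sqrt\varepsilon}\Big)\le\sqrt\varepsilon\,\|q^+\|.$$

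So the supposition persists, and $\|q\|$ grows by a factor of at least $cr$ in every step. It starts above $\lambda/r\ge1/N$ and is always bounded, so this cannot continue for $L$ steps.

The supposition is therefore false just after the first step. At that time $\lambda\le CL/\sqrt n$, because both runs used the same $v$. Consequently, any two heavy values satisfy

$$\big\|(J(a-a'))_S\big\|\le\sqrt\varepsilon\,\|a-a'\|+o(n^{-1/2}).\tag{12}$$

*Step 4: heavy values are unlikely.* Let $a,a'$ be independent outcomes of the first free step. By Chebyshev's inequality, $\|a-a'\|\le\varepsilon^{-1/4}n^{-1/2}$ except with probability $O(\sqrt\varepsilon)$.

Fix $k\in S$. If this bound and (12) both hold, then $|(J(a-a'))_k|\le2\varepsilon^{1/4}n^{-1/2}$. Condition on $a'$ and on the other coordinates of $a$. Since $J_{kk}>0$, the last inequality confines $na_k$ to an interval of length $O(\varepsilon^{1/4}\sqrt n)$.

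By (8), $na_k$ is a sum of independent Bernoulli variables with total variance at least $cn$. The Berry–Esseen theorem gives the interval probability $O(\varepsilon^{1/4})$.

So $a$ and $a'$ are both heavy with probability $O(\varepsilon^{1/4})$, and one free step gives a heavy value with probability $O(\varepsilon^{1/8})$. By Lemma 4.6, the same holds for a Gaussian step. This is below $1/4$ for small $\varepsilon$. ∎

### 4.4 Global convergence

**Theorem 4.8.** *Assume (A1)–(A3), and let $\phi$ be the hashed feature map or the Gaussian map.*

*(a) Fix $\epsilon>0$ and any starting partition with at least $N/3$ points on each side. With high probability, all but $o(T)$ of the $T$ iterates of rehashed 2-means agree, up to $\epsilon N$ points, with a split of the classes into two nonempty groups.*

*(b) Assume also (A4), which is automatic for $K=2$. With high probability, for any choice of the starting partitions, rehashed K-means returns the $K$ classes with at most*

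$$C\,\frac{\sigma^2}{m\Delta^2}\,N\ \le\ \frac{CN}{L^{10}}$$

*misclassified points. The constant $C$ depends only on $K$ and $B$.*

*Proof.* Consider a run on a set $V$ as above. Choose $\varepsilon$ and the neighborhoods small enough for Lemma 4.7 to hold at every trap. With high probability all steps are good. By Lemma 4.4, the run then consists of $O(1)$ stays in neighborhoods and $O(1)$ other steps.

The partitions form a Markov chain. By Lemma 4.7, a stay near a trap lasts for $\lceil\sqrt L\rceil(\lceil L\rceil+1)$ good steps with probability at most $2^{-\sqrt L}$. Take a union bound over the $T$ starting times. With high probability, all but $O(L^{3/2})$ iterates lie near vertices in $\mathcal F$. This proves (a).

Now assume (A4). Near a vertex in $\mathcal F$, each $f_k$ has the sign prescribed by the vertex and $|f_k|\ge c$. By (6), $t_k$ has that sign and $|t_k|\ge cr$. By Lemma 4.2(i), the next partition agrees with the vertex up to $O(n/r^2)$ points. The run therefore stays there. Its output consists of two sets, each within $O(N/r^2)$ points of a nonempty union of classes.

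It remains to check that bisection accepts such a split. Its two centroids are within $O(\Delta/r^2+(\|Z\|+\sigma)/\sqrt N)=o(\Delta)$ of the means of two disjoint groups of classes. By (A1), it reduces RSS by at least $cN\Delta^2$.

Suppose instead that a cluster is a single class up to $O(N/r^2)$ points. Any split of it reduces RSS by at most the squared spectral norm of its centered data matrix. This is

$$O\big(\|Z\|^2+\sigma^2+N\Delta^2/r^2\big)=o(N\Delta^2).$$

Each reduction is a multiple of the squared distance between two centroids. A new map thus preserves it within a factor of 2 with probability $1-O(1/m)$. Induction over the $K-1$ bisections proves (b). ∎

The theorem also applies to data without private features, and then keeps the cost of ordinary feature hashing.

**Corollary 4.9.** *Let $u_1,\dots,u_N$ be any vectors that satisfy (A1), (A4) and $\Delta\ge L^{11}\|Z\|/\sqrt N$. Put*

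$$\sigma^2=\max\big(\Delta^2,\|Z\|_F^2/N\big),\qquad m=\lceil L^{10}\sigma^2/\Delta^2\rceil .$$

*Run rehashed K-means with Gaussian steps, hashing each feature of the $u_i$ into one bucket. With high probability it misclassifies $O(N/L^{10})$ points. Given the hash functions, each step takes $O(N+\sum_i\|u_i\|_0)$ arithmetic operations and Gaussian samples, and stores $O(N)$ numbers.*

*Proof.* Conditions (A2) and (A3) hold because $\|Z\|_F^2\le N\|Z\|^2$. The proof of Theorem 4.8 was carried out for Gaussian steps. By (3), such a step can be performed by drawing only $W$ and $\eta$. The rest of the score requires only the hashed $u_i$, their two centroids and the current labels. ∎

## 5 An Example

In place of an experiment, we give an example that shows the rise and fall of accuracy with $m$. Let $4$ divide $N$, let $\Delta\le\sigma$, and take two equal classes with $u_i=\pm\Delta$ in a single feature. Then $Z=0$, and Theorem 4.8 applies for $L^{10}\sigma^2/\Delta^2\le m\le L^{-10}N$. Part (a) below is a deterministic form of the effect described by Lederman et al. (2026).

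**Proposition 5.1.** *On these data the following hold.*

*(a) If $\Delta^2=o(\sigma^2/\sqrt N)$, then all but an $o(1)$ fraction of the partitions are fixed points of 2-means without hashing.*

*(b) For the Gaussian map with $m\ge NL^2$, a partition that halves both classes stays unchanged for $T$ steps with high probability.*

*(c) For the Gaussian map with $m=o(\min(N,\sigma^2/\Delta^2))$, one step from the correct partition misclassifies $(\frac12+o(1))N$ points with high probability.*

*Proof.* (a) Let the sides have sizes $n_\pm$, and let $\ell_\pm$ be the averages of $u_i/\Delta$ on them. In squared distance, the private parts favor a point's own centroid by $\sigma^2(1/n_++1/n_-)\ge4\sigma^2/N$. The shared feature contributes at most $4\Delta^2|\ell_+-\ell_-|$ against it. For a random partition, $|\ell_+-\ell_-|$ is $O(N^{-1/2})$ in probability.

(b) Formula (3) holds for every $m$. Here $Y=W$ and $\beta=0$, so the tie has size $2\|W\|=(1+o(1))\kappa\ge(1-o(1))L$. Each $t_k$ and $\eta_i$ is centered normal with variance at most 1. So some point moves with probability at most $e^{-cL^2}$ per step.

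(c) Now $\beta=0$, and both $|t_k|\le\|\nu_k\|$ and $|\tau|\le4\|W\|$ tend to zero in probability. So all but $o(N)$ of the new labels are given by the signs of the $\eta_i$. ∎

For instance, take $\Delta^2=\sigma^2N^{-0.9}$. Ordinary 2-means does not move from a random partition. Rehashed 2-means with $m=\lceil N^{0.95}\rceil$ recovers almost all labels from every allowed start.

## 6 Future Work

We have not proved Senuma's hypothesis for a single fixed hash function, since our argument needs new collisions in every step. For the hashed feature map we also require far more private features than real documents have. Corollary 4.9 supplies their effect artificially, and it would be interesting to know whether a few rare words suffice. Finally, our compactness argument gives no explicit dependence on $K$, and the powers of $\log N$ are surely not optimal.

## 7 Conclusion

We showed that dimension reduction can change which clustering Lloyd's iteration finds, and provably for the better. With a new hash function in each step and an intermediate hash size, bisecting K-means recovers spectrally separated classes in general position from every balanced start. This includes data on which the iteration in the original space almost never moves.
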